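# Nonconvex One-bit Multi-label Learning with Any Number of Labels per Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the low-rank one-bit multi-label model of Qiu, Luo, Ye and Lin when each Gaussian instance reveals a random set of its labels, from a single label to all of them. For rank $k$, $d_1$ features and $d_2$ classes, we give a one-pass algorithm that reads $\tilde O(k(d_1+d_2)/\epsilon)$ instances. It then predicts *all* the revealed labels of a new instance correctly, except with probability $\epsilon$. It uses $\tilde O(k(d_1+d_2))$ memory, tolerates random label flips, and assumes neither incoherence nor a bounded condition number. Its sample size is optimal up to logarithms for every number of labels per instance. For $d_2\le d_1$ we also determine the Hamming-loss learning curve of every individual weight matrix, up to a factor $\tilde O(k)$ in the sample size. The curve is governed by the measure of a union of slabs, and the same algorithm attains it. For generic, fully observed labels, error $\gamma\lesssim 1/d_2$ takes $\tilde\Theta(kd_1/(d_2\gamma))$ instances, about $d_2/k$ times fewer than one label would need on its own.

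## 1 Introduction

Low-rank models are used in multi-label learning so that the labels of one class can help to learn the others. Qiu, Luo, Ye and Lin (2017) studied this for labels $\mathrm{sign}(W^{*\top}x)$, where $x$ is Gaussian and $W^*\in\mathbb R^{d_1\times d_2}$ has rank $k$. Their theory covers one label per instance. For fully labeled data they give experiments only. That case poses a different question. All labels of an instance are determined by the same $k$ numbers, so it is unclear how much a further label adds, or whether an efficient algorithm can use it.

Existing guarantees do not settle this. Yu et al. (2014) allow several labels per instance and bound an excess surrogate risk at rate $n^{-1/2}$. Wu and Zhu (2020) bound the subset loss, which is the probability of any mistake on an instance, by an empirical surrogate risk plus a term of order $\sqrt{d_2/n}$. Sharp rates for a subspace shared by many tasks assume independent data sets and depend on the smallest singular value (Cai, Chakraborty and Kpotufe, 2026). Asymptotic learning curves are known for a fixed number of outputs (Aubin et al., 2018; Cornacchia et al., 2023). Counting sign patterns, as in Srebro, Alon and Jaakkola (2004), shows that a consistent rank-$k$ matrix generalizes, but gives no efficient way to find one.

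We prove two main results.

1. **An efficient, nearly optimal learner for the subset loss.** For every law of the revealed set, $\tilde O(k(d_1+d_2)/\epsilon)$ instances suffice (Theorem 1), and we prove a matching lower bound (Theorem 2). For fully labeled data, the best polynomial-time guarantee we know of at rate $1/\epsilon$ is $\tilde O(d_1d_2/\epsilon)$.
2. **A learning curve for each matrix.** One geometric quantity determines how much the labels of a given $W^*$ help one another (Theorem 3). For generic labels, each additional label is worth as much as a label on a fresh instance. For clustered labels, every power $\gamma^{-a}$ with $0<a\le1$ occurs as the dependence of the sample size on the Hamming error $\gamma$.

The main difficulty is the dependence between labels on one instance. We give each instance to one random label, chosen among those whose decision boundary is nearby. This restores independence but may discard most labels. We show that logarithmically many repetitions make up for the loss.

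Several tools come from earlier work. The first-moment identity is that of Plan and Vershynin (2013). We localize near the boundary as in Awasthi, Balcan and Long (2017), using the Gaussian rejection step of Diakonikolas, Kane and Stewart (2018). Growing a subspace from filtered samples appears in Chen and Meka (2020). Like Qiu et al., we apply the noisy power method (Hardt and Price, 2014) to a Hermitian dilation. Gap-free analyses of that method exist (Balcan et al., 2016), and we prove the version needed here.

Section 2 formulates the problem. Section 3 gives the algorithm and the theorems, and Section 4 the analysis. Section 5 computes two learning curves, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation and Background

Put $d=d_1+d_2$ and let $k\le\min(d_1,d_2)$. Let $\mathcal F_k$ be the set of $d_1\times d_2$ matrices with unit columns and rank at most $k$. The target is $W^*=[w_1,\dots,w_{d_2}]\in\mathcal F_k$.

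Instances are i.i.d. Each is generated from three independent objects:

- a feature vector $x\sim N(0,I_{d_1})$;
- a set $\Omega\subseteq[d_2]$ of revealed labels, with an arbitrary unknown law;
- a flip vector $\xi\in\{\pm1\}^{d_2}$, whose entries may be dependent and have a known mean $\beta\in(0,1]$.

The learner sees $x$, $\Omega$, and $y_j=\xi_j\,\mathrm{sign}(w_j^\top x)$ for $j\in\Omega$. The noiseless case is $\beta=1$. Write $q_j=P(j\in\Omega)$ and $s=\sum_jq_j>0$.

For a predictor $f:\mathbb R^{d_1}\to\{\pm1\}^{d_2}$, the subset loss and the Hamming loss are

$$\mathrm{err}(f)=P\big(\exists j\in\Omega:\ f_j(x)\ne\mathrm{sign}(w_j^\top x)\big),\qquad \mathrm{ham}(f)=\frac1s\sum_jq_j\,P\big(f_j(x)\ne\mathrm{sign}(w_j^\top x)\big).$$

A matrix $W$ stands for the predictor $\mathrm{sign}(W^\top x)$. Both losses are pseudometrics between $f$ and the target.

We write $P_{\mathcal S}$ for an orthogonal projection and $\varphi$ for the standard normal density. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

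**Definition 1.** For widths $\mathbf r\in[0,\infty)^{d_2}$ and any matrix $V=[v_1,\dots,v_{d_2}]$, the *slab measure* is

$$\Phi_V(\mathbf r)=P\big(\exists j\in\Omega:\ |v_j^\top x|<r_j\big),\qquad \Phi=\Phi_{W^*}.$$

For a subspace $\mathcal S\subseteq\mathbb R^{d_1}$, put $\rho_j=\mathrm{dist}(w_j,\mathcal S)$ and $\bar\rho=s^{-1}\sum_jq_j\rho_j$. The *slab profile* of $W^*$ is

$$\psi(\gamma)=\inf\{\Phi(\rho):\ \mathcal S\text{ satisfies }\bar\rho\ge\gamma\},\qquad 0<\gamma\le1 .$$

Informally, if a feature subspace misses the labels by $\gamma$ on average, then at least a fraction $\psi(\gamma)$ of the instances can expose it. The profile plays the role of an inverse modulus of continuity (Donoho and Liu, 1991). A union bound gives

$$\Phi(\mathbf r)\le\sum_jq_jr_j. \tag{1}$$

**Challenges.** Inequality (1) can lose a factor $s$, because slabs overlap. Their overlaps depend on the unknown $W^*$ and on the unknown law of $\Omega$. So we must control the union directly. Also, $W^*$ may have arbitrarily small singular values, so its column space need not be recoverable.

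### 2.2 Relation with Matrix Sensing

Each noiseless label is the one-bit measurement $\mathrm{sign}\langle xe_j^\top,W^*\rangle$. For independent dense Gaussian sensing matrices, projected gradient descent attains the optimal rate up to logarithms (Chen and Yuan, 2024). Here the measurements have rank one, and those on one instance share their left vector. Without quantization, at most $k$ of them would be linearly independent. With quantization, further labels can locate the projection of $x$ on the column space more finely. The slab profile measures this gain.

## 3 Algorithm

Given $\epsilon,\eta\in(0,1/2]$, set

$$L=\Big\lceil C_0\log\frac{d}{\beta\epsilon\eta}\Big\rceil,\quad p=5k+L,\quad D=1+L^2p,\quad \delta=\frac1{300\sqrt L},$$

$$n_0=\Big\lceil\frac{C_1D}{\beta^2\delta^2}\Big\rceil,\qquad m=\Big\lceil\frac{C_2kdL^5}{\beta^2\epsilon}\Big\rceil .$$

The absolute constants $C_1,C_2,C_0$ are taken large, in this order. A *batch* is a block of $m$ fresh instances.

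The algorithm maintains a subspace $\mathcal S$ and unit vectors $u_j\in\mathcal S$. The first subroutine either halves the error bound of $u_j$ or detects that $\mathcal S$ is too small.

**Refine$(J,r)$.** Read one batch. For each $j\in J$ in parallel:

1. Put $T_j=I-(1-r)u_ju_j^\top$. Keep each instance having $j\in\Omega$ with probability $\exp(-(r^{-2}-1)(u_j^\top x)^2/2)$.
2. If fewer than $n_0$ instances are kept, declare $j$ *starved* and do nothing more for it. Otherwise use the first $n_0$ to form
$$z_j=\frac{\sqrt{\pi/2}}{\beta n_0}\sum y_j\,T_j^{-1}P_{\mathcal S}x,\qquad v_j=T_j^{-1}z_j .$$
3. If $\|z_j\|^2\ge0.98$, then $j$ *passes* and $u_j\leftarrow v_j/\|v_j\|$. Otherwise $j$ *fails*.

The second subroutine finds new directions. It uses a subspace $\mathcal S_0$ and slabs $B_j$ fixed by the main loop. The *owner* of an instance is a uniformly random element of $\{j\in J\cap\Omega:x\in B_j\}$, if this set is nonempty.

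**Enlarge$(J)$.** If $p>d$, return $\mathbb R^{d_1}$. Otherwise:

1. Read a batch, and let $M_j$ be the number of instances owned by $j$. Put $n_j=\lfloor M_j/4\rfloor$ if $M_j\ge40L$, and $n_j=0$ otherwise.
2. Take any $Q\in\mathbb R^{d\times p}$ with orthonormal columns. Repeat the following $L$ times. Read a batch, and let $G\in\mathbb R^{d_1\times d_2}$ have columns
$$G_j=n_j^{-1/2}\sum y_j(I-P_{\mathcal S_0})x,$$
summed over the first $n_j$ instances owned by $j$. Set $G_j=0$ if $n_j=0$, and abort if there are too few instances. With a fresh standard Gaussian $\Gamma\in\mathbb R^{d\times p}$, replace $Q$ by an orthonormal basis of the columns of
$$\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}Q+\Gamma. \tag{2}$$
3. Return the column span $\mathcal T$ of the top $d_1\times p$ block of $Q$.

**Algorithm 1.**

1. Set $\mathcal S=\mathrm{span}(e_1)$, $u_j=e_1$ for all $j$, and $\mathcal I=[d_2]$.
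2. For $r=1,\frac12,\dots,2^{1-L}$:
   - (a) Run Refine$(\mathcal I,r)$, and let $J$ be the labels that fail. For the rest of this scale, fix $\mathcal S_0=\mathcal S$ and $B_j=\{x:|v_j^\top x|<1/60\}$ for $j\in J$.
   - (b) Repeat $L$ times: set $\mathcal S\leftarrow\mathcal S+\mathrm{Enlarge}(J)$, run Refine$(J,r)$, and keep in $J$ only the labels that fail.
   - (c) Let $\mathcal I$ be the labels that passed in (a) or (b).
3. Keep $\mathcal S$, and reset all $u_j=e_1$ and $\mathcal I=[d_2]$. For $r=1,\frac12,\dots,2^{1-L}$, run Refine$(\mathcal I,r)$ and keep in $\mathcal I$ only the labels that pass.
4. Output $\hat W=[u_1,\dots,u_{d_2}]$, stored in a basis of $\mathcal S$.

**Theorem 1.** *For every $W^*\in\mathcal F_k$ and every law of $\Omega$, Algorithm 1 makes one pass over*

$$n=O\!\left(\frac{k(d_1+d_2)L^8}{\beta^2\epsilon}\right)$$

*instances, and $\mathrm{err}(\hat W)\le\epsilon$ with probability at least $1-\eta$. It stores $O(kdL^3)$ numbers and uses $O(kL^3(d_1+|\Omega|))$ amortized operations per instance.*

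The output has rank $O(kL^3)$. Remark 1 in Section 4 reduces this to $k$. The sample size is optimal up to logarithms for each number of labels per instance.

**Theorem 2.** *Let $k\ge3$, $d\ge C$ and $\epsilon\le c$. Let $\Omega$ be a uniform subset of size $s$, for any $1\le s\le d_2$. Suppose a learner achieves $\mathrm{err}\le\epsilon$ with probability at least $1/2$ for every $W^*\in\mathcal F_k$, from $n$ noiseless instances. Then $n\ge ck(d_1+d_2)/\epsilon$.*

Now fix one matrix $W^*$ and one law of $\Omega$. Let $n^*(\gamma)$ be the least $n\ge1$ such that some learner, from $n$ noiseless instances, achieves $\mathrm{ham}\le\gamma$ with probability at least $0.9$ on every rotated target $RW^*$, $R\in O(d_1)$. This learner may know $W^*$ and the law of $\Omega$, and has unlimited time. Only the orientation $R$ is hidden.

Put $\Sigma=s^{-1}\sum_jq_jw_jw_j^\top$ and $k_{\rm eff}=\|\Sigma\|_F^{-2}\in[1,k]$.

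**Theorem 3.** *Let $d_1\ge4k$ and $0<\gamma\le1$. For every $W^*\in\mathcal F_k$ and every law of $\Omega$:*

*(a) If $\epsilon\le\psi(\gamma)$, Algorithm 1 achieves $\mathrm{ham}(\hat W)\le11\gamma$ with probability at least $1-\eta$. Hence $n^*(11\gamma)=\tilde O\big(k(d_1+d_2)/\psi(\gamma)\big)$.*

*(b) The number $n=n^*(\gamma/13)$ satisfies $n\sqrt{\log(2nd_2)}\ge c\,d_1/\psi(\gamma)$.*

*(c) If $d_1\ge C$ and $\gamma\le c$, then $n^*(\gamma)\ge c\,k_{\rm eff}\,d_1/(s\gamma)$.*

So for $d_2\le d_1$, the sample complexity of every individual model is $d_1/\psi(\gamma)$, up to a factor $\tilde O(k)$ and a constant factor in $\gamma$. Algorithm 1 does not need to know $\psi$, since $\epsilon$ can be set from the number of available instances.

**Comparison.** For one label per instance, Qiu et al. state a bound of $O(k^{1.5}d_1d_2/\epsilon)$ times the squared condition number. It concerns spectral-norm error, a different criterion, and applies only once $n\gtrsim k^{1.5}d_1d_2$. For fully labeled data, fitting each column by linear programming gives subset loss $\epsilon$ from $\tilde O(d_1d_2/\epsilon)$ instances. Keeping one label per instance and using a union bound gives $\tilde O(kd\,d_2/\epsilon)$, even with an optimal single-label learner. Up to logarithms, Theorem 1 improves these two bounds by factors $\min(d_1,d_2)/k$ and $d_2$.

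## 4 Theoretical Analysis

We state four lemmas, proved in Appendix B, and then deduce Theorem 1. The first says that the slab measure is stable, however the slabs overlap.

**Lemma 1.** *Let $V,V'$ be any $d_1\times d_2$ matrices.*

*(a) For $\kappa\ge1$, $\Phi_V(\kappa\mathbf r)\le2\kappa\,\Phi_V(\mathbf r)$.*

*(b) Suppose $\|v_j-v_j'\|\le r_j$ for all $j$. Then $\Phi_{V'}(\mathbf r)$ and the subset loss between $V$ and $V'$ are both at most $6\sqrt L\,\Phi_V(\mathbf r)+2d_2e^{-L}$.*

The next lemma describes the three outcomes of Refine. Even a failure gives an accurate slab inside the current subspace.

**Lemma 2.** *Suppose $\dim\mathcal S\le D$, $r\le1$, and the unit vector $u_j\in\mathcal S$ satisfies $\|u_j-w_j\|\le2r$. With probability at least $1-3e^{-L}$:*

*(i) If $j$ is starved, then $q_jr\le2n_0/m$.*

*(ii) If $j$ passes, its new vector satisfies $\|u_j-w_j\|\le r$.*

*(iii) If $j$ fails, then $r/10\le\mathrm{dist}(w_j,\mathcal S)\le2r$. Moreover $\{x:|v_j^\top x|<1/60\}=\{x:|\bar w_j^\top x|<h_j\}$, where*

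$$\bar w_j\in\mathcal S,\qquad\|\bar w_j-P_{\mathcal S}w_j\|\le10\delta r,\qquad r/120\le h_j\le r/20 .$$

The added noise $\Gamma$ in (2) lets us analyze the power iteration without a spectral gap.

**Lemma 3.** *Let $p\le d$ and $\mathrm{rank}(A)\le k$. Run (2) with $L$ independent matrices $G$, such that each $G-A$ has independent centered columns of sub-Gaussian norm $O(1)$. With probability at least $1-3Le^{-L}$,*

$$\sum_j\mathrm{dist}(A_j,\mathcal T)^2\le Ckd .$$

It follows that the labels left behind by Enlarge own few instances.

**Lemma 4.** *Suppose each $j\in J$ and its slab $B_j$ satisfy the conclusions of Lemma 2(iii) for $\mathcal S_0$. Let $\pi_j$ be the probability that $j$ owns an instance. With probability at least $1-CLd_2e^{-L}$, the output $\mathcal T$ of Enlarge$(J)$ satisfies*

$$\sum_{j\in J:\ \mathrm{dist}(w_j,\mathcal S_0+\mathcal T)\ge r/10}\pi_j\ \le\ t:=\frac{CkdL}{\beta^2m}.$$

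### 4.1 Proof of Theorem 1

There are $L^2$ calls to Enlarge, each adding at most $p$ dimensions. So $\dim\mathcal S\le D$ throughout. The condition $\|u_j-w_j\|\le2r$ holds at $r=1$, and Lemma 2(ii) carries it to the next scale. Each call uses fresh data, so Lemmas 2 and 4 apply conditionally on the past. All their conclusions hold except with probability $CL^3d_2e^{-L}\le\eta$. Fix such a run.

**One scale.** Fix $r$ in Step 2. Let $J_0\supseteq J_1\supseteq\dots\supseteq J_L$ be the successive values of $J$. For an independent test pair $(x,\Omega)$, put

$$N_i=\#\{j\in J_i\cap\Omega:\ x\in B_j\}.$$

Under the ownership rule of round $i$, this pair is owned by a member of $J_i$ with probability $N_i/N_{i-1}$, where $0/0=0$. Every member of $J_i$ failed after that round's enlargement. By Lemma 2(iii), it is at distance at least $r/10$ from $\mathcal S_0+\mathcal T$. Lemma 4 therefore gives

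$$E[N_i/N_{i-1}]\le t,\qquad i=1,\dots,L .$$

If $N_L\ge1$, the product of these $L$ ratios is at least $1/d_2\ge2^{-L}$. Their arithmetic mean is then at least $1/2$. By Markov's inequality,

$$P(N_L\ge1)\le2t. \tag{3}$$

Let $\bar W$ have columns $\bar w_j$ for $j\in J_L$, and $w_j$ elsewhere. By (3), $\Phi_{\bar W}(\frac r{120}\mathbf 1_{J_L})\le2t$. Also $\|\bar w_j-w_j\|\le3r$. Lemma 1(a) followed by Lemma 1(b) gives

$$\Phi(3r\mathbf 1_{J_L})\le C\sqrt L\,t+2d_2e^{-L}. \tag{4}$$

**The final subspace.** Let $\rho_j$ be the distance from $w_j$ to the final $\mathcal S$. A label leaves Step 2 in one of three ways.

- It remains in $J_L$ at some scale $r$. Then $\rho_j\le2r$, and (4) applies.
- It is starved at some scale $r$. Then $q_j\rho_j\le2q_jr\le4n_0/m$.
- It passes every scale. Then $\rho_j\le2^{1-L}$.

Sum (4) over the scales and apply (1) to the other labels. Since $n_0=O(kL^4/\beta^2)$, the choice of $C_2$ and $C_0$ gives

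$$\Phi(\rho)\le CL^{3/2}t+2Ld_2e^{-L}+\frac{4d_2n_0}m+d_22^{1-L}\le\frac\epsilon L. \tag{5}$$

**The final fit.** Let $r_j$ be the scale at which $j$ stops in Step 3, with $r_j=2^{-L}$ if it always passes. If it stops by failing, then $r_j\le10\rho_j$. If it is starved, then $q_jr_j\le2n_0/m$. Put $\tau_j=2^{1-L}+\min\{2,4n_0/(mq_j)\}$. In every case,

$$\|u_j-w_j\|\le2r_j\le20\rho_j+\tau_j,\qquad \sum_jq_j\tau_j\le\frac\epsilon L. \tag{6}$$

By Lemma 1(a), (1) and (5),

$$\Phi(20\rho+\tau)\le\Phi(40\rho)+\Phi(2\tau)\le82\epsilon/L .$$

Lemma 1(b) now gives $\mathrm{err}(\hat W)\le492\epsilon/\sqrt L+2d_2e^{-L}\le\epsilon$.

**Resources.** The algorithm reads $O(L^3)$ batches. Store $u_j$, $z_j$, $v_j$ and the slabs in an orthonormal basis of $\mathcal S$. Accumulate the product in (2) instance by instance, without forming $G$. This takes $O(dD)$ memory and $O(D(d_1+|\Omega|))$ operations per instance. Orthogonalization costs $O(dD^2)=O(mD)$ per batch. Finally, $D=O(kL^3)$. ∎

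**Remark 1.** Varadarajan et al. (2007) give a randomized polynomial-time algorithm that, for $N$ points, finds a $k$-dimensional flat whose largest distance to the points is within a factor $O(\sqrt{\log N})$ of optimal. Apply it to the points $\pm u_j/r_j$, for which the optimum is at most 2. By symmetry, the flat may be translated to the origin. Projecting the $u_j$ on it gives a matrix of rank at most $k$ with column errors $O(\sqrt L)\,r_j$. By (6) and Lemma 1, its subset loss is $O(\epsilon)$. This optional step is not covered by the resource bounds of Theorem 1.

## 5 Examples

We evaluate the slab profile in two cases. The proofs are in Appendix C.

### 5.1 Generic Labels

**Corollary 1.** *Let $k\ge3$ and $Ck\le d_2\le d_1$. Draw the $w_j$ independently and uniformly from the unit sphere of a $k$-dimensional subspace. Let $\Omega$ be a uniform subset of size $s$. With probability at least $0.9$ over $W^*$, for all $s$ and all $\gamma\le c/s$,*

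$$n^*(\gamma)=\tilde\Theta\!\left(\frac{kd_1}{s\gamma}\right),$$

*and Algorithm 1 attains this rate.*

In this range only the total number of labels $ns$ matters, even when $s$ is far larger than $k$. A single halfspace needs order $d_1/\gamma$ instances (Long, 1995). With full observation, all $d_2$ halfspaces together need about $d_2/k$ times fewer.

### 5.2 Full Observation of Clustered Labels

Put $\Delta_{jl}=\min_\pm\|w_j\pm w_l\|$. Let $\mathcal N(\gamma)$ be the largest number of labels with pairwise $\Delta_{jl}\ge\gamma$.

**Corollary 2.** *Let $k=2$, $d_1\ge\max(8,d_2)$ and $\Omega=[d_2]$. Suppose the set $\{\pm w_j\}$ is invariant under a quarter turn of its plane. For $\gamma\le1/13$,*

$$n^*(\gamma)=\tilde\Theta\!\left(\frac{d_1}{\gamma\,\mathcal N(\gamma)}\right).$$

If the labels discretize a Cantor set of dimension $\alpha$, then $\mathcal N(\gamma)\asymp\gamma^{-\alpha}$ for $\gamma\ge d_2^{-1/\alpha}$. The sample complexity in that range is $\tilde\Theta(d_1\gamma^{\alpha-1})$. So the rank and the dimensions do not even determine the exponent of the learning curve.

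## 6 Conclusion

For any pattern of missing labels independent of the features, the low-rank one-bit model can be learned efficiently in subset loss from $\tilde O(k(d_1+d_2)/\epsilon)$ instances. The slab profile tells how much the labels of a particular matrix help one another.

The results use Gaussian features and a known flip rate, and we have not optimized the constants or the powers of $L$. For general matrices, Theorem 3 leaves a gap of $\tilde O(k(1+d_2/d_1))$. Corollaries 1 and 2 close it in their settings.

## A Preliminary

We use the following standard facts, for any $\ell\ge1$. See Vershynin (2018, Chapters 2–5) for the concentration bounds.

**(F1)** For a standard Gaussian vector $g$, a real $a$ and $b\ne0$,

$$E[\mathrm{sign}(a+b^\top g)\,g]=2\varphi(a/\|b\|)\,\frac b{\|b\|},\qquad P\big(|b^\top g|\ge\sqrt{2\ell}\,\|b\|\big)\le2e^{-\ell}.$$

Unit vectors $w,w'$ give $g$ different signs with probability between $\|w-w'\|/\pi$ and $\|w-w'\|/2$.

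**(F2)** Let $X$ be a random $a\times b$ matrix such that $u^\top Xv$ has sub-Gaussian norm $O(1)$ for all unit $u,v$. Then $\|X\|\le C\sqrt{a+b+\ell}$ with probability at least $1-e^{-\ell}$. The hypothesis holds if the columns are independent, centered and of sub-Gaussian norm $O(1)$. A sum of $n$ independent such vectors, divided by $\sqrt n$, is again such a vector.

**(F3)** A binomial variable with mean $\mu$ lies in $[\mu-\sqrt{2\mu\ell},\ 2\mu+2\ell]$ with probability at least $1-2e^{-\ell}$.

**(F4)** A function on $SO(a)$ that is $K$-Lipschitz in the Frobenius norm deviates from its mean by at least $h$ with probability at most $2e^{-cah^2/K^2}$.

## B Proof of Lemmas

### B.1 Proof of Lemma 1

(a) Condition on $\Omega$. Let $x,x'$ be independent standard Gaussian vectors and put $x_\theta=x\cos\theta+x'\sin\theta$. Each $x_\theta$ is standard Gaussian. So it suffices to compare the measures of the two sets of angles $\theta\in\mathbb R/\pi\mathbb Z$, for fixed $x,x'$.

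We have $|v_j^\top x_\theta|=a_j|\sin(\theta-\theta_j)|$ for some $a_j\ge0$ and $\theta_j$. The set where this is below $r_j>0$ is an arc centered at $\theta_j$, of half-length $\arcsin\min(1,r_j/a_j)$. Multiplying $r_j$ by $\kappa$ multiplies the length by at most $\pi\kappa/2\le2\kappa$.

If an arc lies in a connected component of the union, its $2\kappa$-fold dilation about its center lies in the $2\kappa$-fold dilation of that component. Summing over the components proves (a).

(b) By (F1), outside an event of probability $2d_2e^{-L}$ we have $|(v_j-v_j')^\top x|\le\sqrt{2L}\,r_j$ for all $j$. Suppose this holds, and either $|v_j'^\top x|<r_j$ or the two signs differ at $j$. Then $r_j>0$ and $|v_j^\top x|<3\sqrt L\,r_j$. Now apply (a). ∎

### B.2 Proof of Lemma 2

Drop the index $j$. Put $P=P_{\mathcal S}$ and $\rho=\|w-Pw\|$.

Multiplying the Gaussian density by the acceptance probability shows that an instance is kept with probability $qr$, and that a kept instance has $x\sim N(0,T^2)$. Part (i) follows from (F3), since $n_0\ge4L$.

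Let $a=\|Tw\|$. The smallest eigenvalue of $T$ is $r$, and the component of $w$ orthogonal to $u$ has norm at most $2r$. Hence $r\le a\le\sqrt5\,r$.

For a kept instance, $g=T^{-1}x$ is standard Gaussian and $y=\xi\,\mathrm{sign}((Tw)^\top g)$. The matrices $T$ and $P$ commute because $u\in\mathcal S$. By (F1) and (F2), conditionally on not starving, with probability at least $1-e^{-L}$,

$$z=\frac{TPw}a+e,\qquad e\in\mathcal S,\qquad\|e\|\le\frac C\beta\sqrt{\frac{D+L}{n_0}}\le\delta .$$

The map $T$ is the identity on $\mathcal S^\perp$, so $\|TPw\|^2=a^2-\rho^2$. Thus $\|z\|^2$ is within $3\delta\le0.01$ of $1-\rho^2/a^2$. A pass gives $\rho^2\le0.03a^2$, so $\rho\le0.39r$. A failure gives $\rho\ge a/10\ge r/10$. In both cases $\rho\le\|w-u\|\le2r$.

Put $\theta=a\,u^\top e/r$, so that $|\theta|\le3\delta$. Let $e_\perp$ be the component of $e$ orthogonal to $u$. Then $av=Pw+\theta u+ae_\perp$, and

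$$\bar w:=\frac{av}{1+\theta}=Pw+\frac{\theta(u-Pw)+ae_\perp}{1+\theta}.$$

Since $\|u-Pw\|\le2r$, we get $\|\bar w-Pw\|\le10\delta r$. This proves (iii), with $h=a/(60(1+\theta))$.

After a pass, the new vector is $\bar w/\|\bar w\|$. Its distance from $w$ is at most $2\|\bar w-w\|\le2(0.39+10\delta)r\le r$. This proves (ii). ∎

### B.3 Proof of Lemma 3

Assume $A\neq0$. Write the Hermitian dilation of $A$ as $\mathcal A=U\Lambda U^\top$, where $U$ has $k'\le2k$ orthonormal columns and $\Lambda=\mathrm{diag}(\lambda_i)$.

Consider one iteration, conditionally on $Q$. Write the matrix in (2) as $Y=\mathcal AQ+E$. It has full column rank almost surely. Put

$$Z=U^\top Y=\Lambda U^\top Q+U^\top E,\qquad H=U^\top QQ^\top U .$$

We claim that, with probability at least $1-3e^{-L}$,

$$\|E\|^2\le Cd,\qquad\|U^\top E\|^2\le Cp,\qquad ZZ^\top\succeq cp\,I. \tag{7}$$

The first two bounds follow from (F2), because $k',L\le p\le d$.

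For the third, condition also on $G$. Then $Z$ is a fixed matrix plus a standard Gaussian matrix. Fix a unit vector $v\in\mathbb R^{k'}$ and rotate so that $v$ is the first basis vector. Then $1/(v^\top(ZZ^\top)^{-1}v)$ is the squared distance from the first row of $Z$ to the span of the others. Given those rows, it has the law of $\|\mu+g\|^2$, with $\mu$ fixed and $g$ standard Gaussian in dimension $\nu=p-k'+1\ge p/2$.

For $\theta>0$ we have $Ee^{-\theta\|\mu+g\|^2}\le(1+2\theta)^{-\nu/2}$. Markov's inequality with $\theta=e^6/2$ gives

$$P\big(\|\mu+g\|^2\le\nu/\theta\big)\le e^{-2\nu}\le e^{-p}.$$

Take a union bound over a $1/4$-net of at most $9^{2k}$ vectors $v$. It gives $\|(ZZ^\top)^{-1}\|\le C/p$, except with probability $9^{2k}e^{-p}\le e^{-L}$. This proves (7).

From (7),

$$\Lambda H\Lambda+I\preceq2ZZ^\top+CpI\preceq C'ZZ^\top,\qquad Y^\top Y\preceq Z^\top Z+CdI .$$

The next value of $H$ is $H'=Z(Y^\top Y)^{-1}Z^\top$. Inversion reverses the semidefinite order, so for some $\sigma^2=O(d)$,

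$$H'\succeq I-\Big(I+\frac{ZZ^\top}{Cd}\Big)^{-1}\succeq I-\Big(I+\frac{\Lambda H\Lambda+I}{\sigma^2}\Big)^{-1}.$$

By induction, after $l$ iterations $H\succeq\mathrm{diag}(h_{l,i})$, where

$$h_{0,i}=0,\qquad h_{l+1,i}=\frac{\lambda_i^2h_{l,i}+1}{\lambda_i^2h_{l,i}+1+\sigma^2}.$$

Suppose $\lambda_i^2\ge4\sigma^2$. Then $h_{1,i}=1/(1+\sigma^2)$ and $h_{l+1,i}\ge\min(2h_{l,i},1/2)$. Hence $h_{L-1,i}\ge1/2$, and so $1-h_{L,i}\le2\sigma^2/\lambda_i^2$.

Therefore $\lambda_i^2(1-h_{L,i})\le4\sigma^2$ for every $i$. At the end,

$$\|(I-QQ^\top)\mathcal A\|_F^2=\sum_i\lambda_i^2(1-H_{ii})\le8k\sigma^2 .$$

The vectors $(A_j,0)$ are columns of $\mathcal A$, and dropping the last $d_2$ coordinates does not increase distances. ∎

### B.4 Proof of Lemma 4

The case $p>d$ is trivial. Otherwise apply (F3) to the first batch. For every $j\in J$ it gives

$$m\pi_j\le2M_j+2L\le8n_j+90L. \tag{8}$$

If $n_j>0$, it also gives $m\pi_j\ge0.475M_j\ge19L$. Condition on this batch. By (F3) again, each later batch contains at least $0.67m\pi_j\ge n_j$ instances owned by such a $j$. These events fail with total probability at most $CLd_2e^{-L}$.

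We may therefore analyze the procedure in which each batch is extended until enough instances have arrived. In that procedure, the instances used by label $j$ are i.i.d. from the law conditioned on having owner $j$. They are independent across labels and across batches.

Put $P_0=P_{\mathcal S_0}$ and $b_j=(I-P_0)w_j$, so that $r/10\le\|b_j\|\le2r$. Ownership depends on $x$ only through $P_0x$. Given the owner, $(I-P_0)x$ is thus standard Gaussian on $\mathcal S_0^\perp$ and independent of $P_0x$. Since $|y_j|=1$, the centered columns of $G$ have sub-Gaussian norm $O(1)$. By (F1), $A=EG$ has columns

$$A_j=\sqrt{n_j}\,\beta\mu_j\frac{b_j}{\|b_j\|},\qquad\mu_j=E\Big[2\varphi\Big(\frac{w_j^\top P_0x}{\|b_j\|}\Big)\ \Big|\ j\text{ is the owner}\Big]$$

when $n_j>0$, and zero columns otherwise. In particular $\mathrm{rank}(A)\le k$.

Next we bound $\mu_j$ from below. If $n_j>0$, then $\pi_j\ge1/m\ge4e^{-L}$. Since $\|\bar w_j-P_0w_j\|\le r/(30\sqrt L)$,

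$$P\big(|(\bar w_j-P_0w_j)^\top x|>r/20\big)\le2e^{-L}\le\pi_j/2 .$$

An instance owned by $j$ has $|\bar w_j^\top x|<r/20$. So with conditional probability at least $1/2$, it has $|w_j^\top P_0x|\le r/10\le\|b_j\|$. Hence $\mu_j\ge\varphi(1)$.

Finally, suppose $\mathrm{dist}(w_j,\mathcal S_0+\mathcal T)\ge r/10$. Then $\mathrm{dist}(b_j,\mathcal T)\ge r/10\ge\|b_j\|/20$, so $\mathrm{dist}(A_j,\mathcal T)^2\ge c\beta^2n_j$. By Lemma 3, the numbers $n_j$ of these labels sum to at most $Ckd/\beta^2$. Summing (8) over them completes the proof. ∎

## C Proof of Theorems

### C.1 An Entropy Bound

Let $v_1,\dots,v_{d_2}$ be unit vectors in a subspace $\mathcal V$. Let $\mathcal G$ be a finite family of matrices $G$ with unit columns $g_j\in\mathcal V^\perp$. For $\alpha>0$, let $W_G$ have columns $(v_j+\alpha g_j)/\sqrt{1+\alpha^2}$.

Suppose a uniformly random $G\in\mathcal G$ can be identified with probability at least $1/2$ from $n$ noiseless instances. We claim that

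$$Cns\alpha\ge\tfrac12\log|\mathcal G|-\log2. \tag{9}$$

For every $G$, the variable $g_j^\top x$ is standard normal and independent of $v_j^\top x$. Let $h(a)$ be the entropy of $\mathrm{sign}(a+g)$ for $g\sim N(0,1)$. This function is integrable on $\mathbb R$, so

$$H(y_j\mid x)\le H(y_j\mid v_j^\top x)=\int h(a/\alpha)\varphi(a)\,da\le C\alpha .$$

The features and revealed sets are independent of $G$. Hence the mutual information between $G$ and the data is at most $Cns\alpha$. Fano's inequality gives (9).

### C.2 Proof of Theorem 2

Let $\mathcal V$ be a plane and $v_j=(\cos\frac{\pi j}{d_2},\sin\frac{\pi j}{d_2})\in\mathcal V$. Put $k'=k-2$ and $d'=d_1-2$.

The Gilbert–Varshamov bound gives $e^{ckd}$ sign strings of length $k'\max(d',d_2)$ with pairwise relative distance at least $1/4$. If $d_2\ge d'$, arrange each string as a $k'\times d_2$ matrix and pad it with zero rows. Otherwise arrange it as a $d'\times k'$ matrix and repeat its columns cyclically. Normalize the columns. This gives a family $\mathcal G$ with $W_G\in\mathcal F_k$ and

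$$\frac1{d_2}\sum_j\|g_j-g_j'\|\ge\frac14\qquad(G\ne G').$$

Suppose $\alpha s\le1/2$, and put $z=P_{\mathcal V}x$. Let $E_j$ be the event that $\|z\|\ge1$ and that $j$ is the only member of $\Omega$ with $|v_j^\top z|\le\alpha$. These events are disjoint.

If $\|z\|\ge1$ and $|v_j^\top z|\le\alpha$, then at most $\alpha d_2$ other labels $l$ satisfy $|v_l^\top z|\le\alpha$. Given $j\in\Omega$, each of them is revealed with probability at most $s/d_2$. Hence $P(E_j)\ge c\alpha s/d_2$.

Condition on $(z,\Omega)\in E_j$. Put $a=v_j^\top z/\alpha\in[-1,1]$ and $\omega=\|g_j-g_j'\|/2$. The vectors $g_j\pm g_j'$ are orthogonal. So the two models disagree on label $j$ with probability

$$P\big(|a+\sqrt{1-\omega^2}\,Z_1|<\omega|Z_2|\big),$$

where $Z_1,Z_2$ are independent standard normals. This probability is at least $c\omega$. For $\omega\le1/2$, restrict to $|Z_2|\ge1$. For $\omega>1/2$, restrict to $|Z_1|\le1$ and $|Z_2|>4$.

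Summing over $j$, distinct models are at subset distance at least $c\alpha s$. Take $\alpha=C\epsilon/s$, so that this exceeds $2\epsilon$. The condition $\alpha s\le1/2$ holds for small $\epsilon$. A successful learner then identifies $G$, and (9) gives $n\epsilon\ge ckd$. ∎

### C.3 Proof of Theorem 3

**(a)** Let $U$ be an orthonormal basis of the column space of $W^*$. Let $U'$ have the same size, with orthonormal columns orthogonal to $U$. The span of $\sqrt{1-\gamma^2}\,U+\gamma U'$ is at distance exactly $\gamma$ from every $w_j$. So by (1),

$$\psi(\gamma)\le\Phi(\gamma\mathbf 1)\le s\gamma. \tag{10}$$

By (5), the final subspace of the algorithm has $\Phi(\rho)<\epsilon\le\psi(\gamma)$. Hence $\bar\rho<\gamma$. By (F1), (6) and (10),

$$\mathrm{ham}(\hat W)\le10\bar\rho+\epsilon/s\le11\gamma .$$

All the matrices $RW^*$ have the same profile. Taking $\epsilon=\psi(\gamma)/2$ and $\eta=0.1$ gives the bound on $n^*$.

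**(b)** Suppose $n\sqrt{\log(2nd_2)}<c\,d_1/\psi(\gamma)$. Choose $\mathcal S$ with $\bar\rho\ge\gamma$ and $\Phi(\rho)\le2\psi(\gamma)$. Write $w_j=a_j+b_j$ with $a_j=P_{\mathcal S}w_j$. Replacing $\mathcal S$ by the span of the $a_j$ changes no distance, so assume $\dim\mathcal S\le k\le d_1/4$. Let $R$ be uniform on the group of orthogonal maps that fix $\mathcal S$ pointwise.

Put $\ell=\log(400nd_2)$. Call an instance *informative* if $|a_j^\top x|<\sqrt{2\ell}\,\rho_j$ for some $j\in\Omega$. This does not depend on $R$. By (F1) and Lemma 1(a), it has probability at most

$$\Phi(2\sqrt{2\ell}\,\rho)+2d_2e^{-\ell}\le C\sqrt\ell\,\psi(\gamma)+\frac{0.005}n .$$

For small $c$, Markov's inequality shows that with probability at least $0.99$, at most $d_1/4$ instances are informative.

Let $\mathcal K$ be the orthogonal complement of the span of $\mathcal S$ and the informative feature vectors. Put

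$$R'=(I-2P_{\mathcal K})R .$$

The reflection belongs to the group and depends only on the unlabeled data. So $R'$ is also uniform and independent of the unlabeled data.

The targets $RW^*$ and $R'W^*$ give identical labels on the informative instances, because the reflection fixes those instances. Their columns coincide when $\rho_j=0$. Every other revealed label equals $\mathrm{sign}(a_j^\top x)$ for both targets, unless $|x^\top Rb_j|$ or $|x^\top R'b_j|$ reaches $\sqrt{2\ell}\,\rho_j$. Hence the two data sets differ with probability at most $4nd_2e^{-\ell}=0.01$.

By (F1), the Hamming distance between the two targets is at least $2\bar\rho X/\pi$, where

$$X=\frac1{s\bar\rho}\sum_jq_j\|P_{\mathcal K}Rb_j\|\in[0,1].$$

Condition on unlabeled data with at most $d_1/4$ informative instances. Then $\dim\mathcal K\ge d_1/2$. For $\rho_j>0$,

$$E\|P_{\mathcal K}Rb_j\|\ge E\|P_{\mathcal K}Rb_j\|^2/\rho_j\ge\rho_j/2 .$$

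Thus $EX\ge1/2$, and so $P(X\ge1/4)\ge1/3$.

With probability at least $0.32$, the data sets agree while the targets are at distance at least $\gamma/(2\pi)>2\gamma/13$. Run a learner on both data sets with the same internal randomness. On this event its error exceeds $\gamma/13$ on at least one target. The two experiments have the same law, so it fails with probability at least $0.16>0.1$. This proves (b).

**(c)** In Section C.1, take $v_j=w_j$ and let $\mathcal V$ be their span. Take $g_j=Ow_j$ for a linear isometry $O:\mathcal V\to\mathcal V^\perp$. Then $W_G$ has the same Gram matrix as $W^*$, so it is one of the targets $RW^*$.

For independent uniform isometries $O,O'$, the quantity

$$\frac1s\sum_jq_j\,g_j^\top g_j'=\mathrm{tr}(O\Sigma O'^\top)$$

has mean zero and is $\|\Sigma\|_F$-Lipschitz in $O$. By (F4), it exceeds $1/2$ with probability at most $2e^{-cd_1k_{\rm eff}}$. A union bound gives $e^{c'd_1k_{\rm eff}}$ isometries with pairwise $s^{-1}\sum_jq_j\|g_j-g_j'\|^2\ge1$. These also satisfy $s^{-1}\sum_jq_j\|g_j-g_j'\|\ge1/2$.

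Take $\alpha=20\gamma\le1$. The targets then have pairwise Hamming distance at least $\alpha/9>2\gamma$. Inequality (9) completes the proof. ∎

### C.4 Proof of Corollary 1

With probability at least $0.9$, the following hold for all unit vectors $a$ in the subspace and all $j$:

$$\frac1{d_2}\sum_l(a^\top w_l)^2\le\frac Ck,\qquad\frac1{d_2}\sum_l|a^\top w_l|\ge\frac c{\sqrt k},\qquad\frac1{d_2}\sum_{l\ne j}\frac1{\Delta_{jl}}\le\mathcal E:=C\sqrt{\log d_2}. \tag{11}$$

The first bound is (F2) applied to the vectors $\sqrt k\,w_l$.

For the second, each mean is at least $c/\sqrt k$. Symmetrization and contraction bound the expected uniform deviation by $4/\sqrt{d_2}$, and $d_2\ge Ck$.

For the third, $P(\Delta_{jl}<h)\le h^2/2$ when $k\ge3$. So all the $1/\Delta_{jl}$ are at most $10d_2$ with probability at least $0.99$. Given $w_j$, their truncations at $10d_2$ are independent, with mean $O(1)$ and variance $O(\log d_2)$. Chebyshev's inequality and a union bound over $j$ give the claim.

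Now fix any subspace $\mathcal S$ with $\bar\rho\ge\gamma$, and put $a=(I-P_{\mathcal S})g$ for a standard Gaussian $g$. The first two bounds in (11) and Minkowski's inequality give

$$\frac1{d_2}\sum_j\rho_j^2=E\,\frac1{d_2}\sum_j(a^\top w_j)^2\le C\,E\Big(\frac1{d_2}\sum_j|a^\top w_j|\Big)^2\le C\bar\rho^2 .$$

We bound the union of slabs by a second moment, as in Córdoba (1977). Let $N=\#\{j\in\Omega:|w_j^\top x|<\rho_j\}$. Then $cs\bar\rho\le EN\le s\bar\rho$. The bivariate normal density shows that two slabs intersect in measure at most $\rho_j\rho_l/\Delta_{jl}$. Using $2\rho_j\rho_l\le\rho_j^2+\rho_l^2$,

$$EN^2\le s\bar\rho+\frac{s^2}{d_2^2}\sum_{j\ne l}\frac{\rho_j\rho_l}{\Delta_{jl}}\le s\bar\rho+C\mathcal Es^2\bar\rho^2 .$$

Since $\Phi(\rho)\ge(EN)^2/EN^2$, we get $\psi(\gamma)\ge c\min(s\gamma,1/\mathcal E)$. Theorem 3(a) gives the upper bound. Theorem 3(c) gives the lower bound, because $k_{\rm eff}\ge1/\|\Sigma\|\ge ck$ by (11). ∎

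### C.5 Proof of Corollary 2

On a circle, $\mathcal N(\gamma/2)\le C\mathcal N(\gamma)$. So by Theorem 3 it suffices to show that $\psi(\gamma)\asymp\gamma\mathcal N(\gamma)$ for $\gamma\le1$.

Let $z$ be the projection of $x$ on the plane, and fix a largest $\gamma$-separated set of labels. If $|w_j^\top z|<\gamma$, then some label $l$ in this set has $|w_l^\top z|<\gamma(1+\|z\|)$. Each such event has probability $O(\gamma)$. By (10), $\psi(\gamma)\le C\gamma\mathcal N(\gamma)$.

Conversely, let $\mathcal S$ have $\bar\rho\ge\gamma$. For a unit vector $w$ in the plane, with quarter turn $w^\perp$, the sum $\mathrm{dist}(w,\mathcal S)^2+\mathrm{dist}(w^\perp,\mathcal S)^2$ does not depend on $w$. It is at least $\max_j\rho_j^2\ge\gamma^2$.

Hence the separated set, or its quarter turn, contains at least $\mathcal N(\gamma)/2$ labels with $\rho_j\ge\gamma/2$. For these labels, consider the events $\{\|z\|\ge2,\ |w_j^\top z|<\gamma/2\}$. They are disjoint, since two of them together would put two labels within angle $\pi\gamma/4<\gamma$ of each other, up to sign. Each has probability at least $c\gamma$. Therefore $\Phi(\rho)\ge c\gamma\mathcal N(\gamma)$. ∎
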